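# When Does Variance Reduction Need Clipping?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $(L_0,L_1)$–smoothness, the curvature of an objective may grow with its gradient norm. The variance-reduced methods known to be optimal in this setting adapt their steps by clipping or normalization. We determine how much this adaptivity is worth. Let $\Delta$ be the initial gap, $N=\Delta L_0/\epsilon^2$ and $\kappa=L_1^2\Delta/L_0$. Call a method *non-adaptive* if it combines sampled gradients with coefficients fixed in advance and puts non-negative net weight on each past point. This allows any stepsize schedule, momentum, restarts and the usual variance-reduced estimators. For a sum of $n$ functions, the optimal non-adaptive complexity of finding an $\epsilon$–stationary point is
$$\tilde\Theta\Big(n+N\big(\sqrt n+\min\{\sqrt{n\kappa},\,\kappa\}\big)\Big),$$
against $\Theta(n+N\sqrt n)$ with clipping. Only powers of $\log\kappa$ are hidden. Clipping therefore saves a factor $\sqrt\kappa$ for $n\le\kappa$, a factor $\kappa/\sqrt n$ for $\kappa\le n\le\kappa^2$, and nothing beyond. In the stochastic setting with small $\epsilon$, the non-adaptive complexity is $\tilde\Theta(\sigma^2/\epsilon^2+N(\sigma/\epsilon+\sqrt\kappa))$. One method with constant parameters attains all the upper bounds.

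## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R$ be a non-convex objective that is accessible through sampled gradients. In the *stochastic* and *finite-sum* settings, respectively,
$$F(\mathbf x)=\mathbb E_\xi[f(\mathbf x;\xi)]\qquad\text{and}\qquad F(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x).\tag{1}$$
The task is to find a point with $\|\nabla F(\mathbf x)\|\le\epsilon$, starting from $\mathbf x_0$ with $F(\mathbf x_0)-\inf F\le\Delta$.

To explain the success of gradient clipping, Zhang et al. (2020a) proposed the condition $\|\nabla^2F\|\le L_0+L_1\|\nabla F\|$. Two dimensionless numbers describe such a problem:
$$N=\frac{\Delta L_0}{\epsilon^2},\qquad \kappa=\frac{L_1^2\Delta}{L_0}.$$
The first is the order of the number of steps that clipped gradient descent needs. The second measures how far the curvature can exceed $L_0$ on the initial sublevel set.

Reisizadeh et al. (2023) combined clipping with the SPIDER estimator. They obtained the complexities $\mathcal O(\epsilon^{-3})$ and $\mathcal O(n+N\sqrt n)$, which are optimal even when $L_1=0$. Their stepsize is clipped twice, once to ensure descent and once to control the estimator's error. This leaves open whether the *problem* requires clipping, or only the particular algorithm does.

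> *What is the best complexity that variance reduction can achieve under $(L_0,L_1)$–smoothness if its coefficients may not react to the observed gradients?*

We answer this question up to powers of $\log\kappa$, for methods with non-negative net weights (Definition 1). The finite-sum answer has three regimes, shown in Table 1.

| Number of components | Non-adaptive (**this paper**) | With clipping | Gain from clipping |
|---|---|---|---|
| $n\le\kappa$ | $\tilde\Theta(N\sqrt{n\kappa})$ | $\Theta(N\sqrt n)$ | $\sqrt\kappa$ |
| $\kappa\le n\le\kappa^2$ | $\tilde\Theta(N\kappa)$ | $\Theta(N\sqrt n)$ | $\kappa/\sqrt n$ |
| $n\ge\kappa^2$ | $\tilde\Theta(n+N\sqrt n)$ | $\Theta(n+N\sqrt n)$ | none |

*Table 1: Finite-sum complexity. For $n\ge\kappa^2\log^4\kappa$, no logarithmic factor is lost.*

**Contributions.** We give an unclipped variance-reduced method with constant parameters. In its complexity, $\kappa$ enters through an additive term and does not multiply $N\sqrt n$ or $N\sigma/\epsilon$ (Theorems 1 and 2). We then prove that this term is unavoidable (Theorem 3). The hard instance assigns the steep parts of the objective to a few components. A non-adaptive method moves so quickly through these parts that it never samples the components that would stop it.

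**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\log$ for the base-two logarithm, and $F^*=\inf F$. The average gradient over a batch $\mathcal S$ is $\nabla f(\mathbf x;\mathcal S)$. Asymptotic notation hides absolute constants, and a tilde also hides powers of $\log\kappa$.

**Related work.**

**$(L_0,L_1)$–smoothness and adaptivity.** Zhang et al. (2020a) separate clipping from gradient descent with a fixed stepsize. Li et al. (2023) prove convergence of constant-step GD and SGD, and we borrow their use of a stopping time. Their GD bound gives $\mathcal O(n\kappa N)$ for finite sums. Crawshaw and Liu (2025) prove lower bounds for AdaGrad-type methods. Liang and Luo (2026) determine the stochastic complexity of unrestricted algorithms without averaged smoothness. Lower bounds for methods with preset coefficients were developed in the convex case by Arjevani and Shamir (2016).

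**Variance reduction.** SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) are optimal for $L$–smooth problems. The extensions of Reisizadeh et al. (2023), Chen et al. (2023) and Liu et al. (2023) to generalized smoothness all clip or normalize. Our estimator is a dyadic form of nested variance reduction (Zhou et al., 2020). Similar trees appear in private optimization (Asi et al., 2021).

**Momentum.** Our update has the quasi-hyperbolic form of Ma and Yarats (2019). Evaluating the gradient at a random point of the last step is an idea from non-smooth optimization (Zhang et al., 2020b; Cutkosky et al., 2023). Zhang and Cutkosky (2024) and Hermant et al. (2026) use related randomization to analyze momentum.

## 2 Preliminaries

### 2.1 $(L_0,L_1)$–smoothness

We use the assumptions of Reisizadeh et al. (2023). Sampled gradients are unbiased, and in the finite-sum setting $\xi$ is a uniform index.

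**Assumption 1 (Averaged smoothness).** Whenever $\|\mathbf x-\mathbf y\|\le1/L_1$,
$$\big(\mathbb E\|\nabla f(\mathbf x;\xi)-\nabla f(\mathbf y;\xi)\|^2\big)^{1/2}\le\big(L_0+L_1\|\nabla F(\mathbf x)\|\big)\|\mathbf x-\mathbf y\|.$$

By Jensen's inequality, the same bound holds for $\|\nabla F(\mathbf x)-\nabla F(\mathbf y)\|$.

**Assumption 2 (Stochastic setting only).** For all $\mathbf x$, $\ \mathbb E\|\nabla f(\mathbf x;\xi)-\nabla F(\mathbf x)\|^2\le\sigma^2$.

Throughout, $\kappa\ge2$ and $\epsilon\le L_0/L_1$, so that $N\ge\kappa$.

### 2.2 Non-adaptive methods

**Definition 1.** A *non-adaptive method* first draws a plan, which may depend on $n,\sigma,L_0,L_1,\Delta,\epsilon$ but is independent of the instance. The plan consists of finitely many batches $\mathcal B_s$ and real coefficients $\beta_{t,s,\xi}$. It generates the points
$$\mathbf x_t=\mathbf x_0-\sum_{s<t}\sum_{\xi\in\mathcal B_s}\beta_{t,s,\xi}\nabla f(\mathbf x_s;\xi),\qquad\text{where}\quad h_{t,s}:=\sum_{\xi\in\mathcal B_s}\beta_{t,s,\xi}\ge0.\tag{2}$$
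Its cost is $\sum_s|\mathcal B_s|$. Its output is one of these points, selected by any rule.

Individual coefficients may be negative; only the *net weights* $h_{t,s}$ are constrained. The SVRG, SARAH, SPIDER and PAGE estimators put net weight one on the current point and zero on the others. The definition thus covers all of them under any preset non-negative stepsizes, including warm-up. It also allows heavy-ball or Nesterov momentum, iterate averaging and scheduled restarts. Clipped SPIDER has the form (2) as well, but its coefficients depend on the gradients.

## 3 Main Results

### 3.1 Dyadic SPIDER

Let $S=n$ in the finite-sum setting and $S=\max\{1,\lceil\sigma^2/\epsilon^2\rceil\}$ in the stochastic setting. For a period $q=2^J$, define the batch sizes
$$b_j=\max\big\{2^j,\ \lceil S\,2^{-3(J-j)/2}\rceil\big\},\qquad 0\le j<J.$$

**Algorithm 1 (Dyadic SPIDER).** *Input:* $\alpha,\gamma,q$ and a rule, I or II. Set $\mathbf m_0=0$ and $K=\lceil N/\gamma\rceil$. For $k=0,\dots,K-1$:

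1. If $q$ divides $k$, let $\mathbf v_k$ be the average of $S$ fresh gradients at $\mathbf x_k$. For finite sums, use the full gradient.
2. Otherwise, let $2^j$ be the largest power of two dividing $k$. Draw $b_j$ independent samples $\mathcal S_k$ and set
$$\mathbf v_k=\mathbf v_{k-2^j}+\nabla f(\mathbf x_k;\mathcal S_k)-\nabla f(\mathbf x_{k-2^j};\mathcal S_k).$$
3. Set $\mathbf x_{k+1}=\mathbf x_k-(\alpha\mathbf v_k+\gamma\mathbf m_k)/L_0$.
4. Draw $\mathbf y_k$ uniformly from the segment $[\mathbf x_k,\mathbf x_{k+1}]$.
   - *Rule I:* set $\mathbf u_k=\mathbf v_k+\nabla f(\mathbf y_k;\xi_k)-\nabla f(\mathbf x_k;\xi_k)$ for a fresh sample $\xi_k$.
   - *Rule II (finite sums):* set $\mathbf u_k=n\nabla F(\mathbf y_k)$ with probability $1/n$, and $\mathbf u_k=0$ otherwise.
5. Set $\mathbf m_{k+1}=(1-\gamma)\mathbf m_k+\gamma\mathbf u_k$.

*Return* $\tilde{\mathbf x}$, drawn uniformly from $\mathbf x_1,\dots,\mathbf x_K$.

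The net weight of $\mathbf v_k$ sits on $\mathbf x_k$, and that of $\mathbf u_k$ sits on $\mathbf y_k$. Both are non-negative, so Algorithm 1 satisfies Definition 1. Table 2 lists the parameters we use.

| Choice | $\alpha$ | $\gamma$ | $q$: largest power of two at most | Rule |
|---|---|---|---|---|
| (a) | $c/(\kappa\ell)$ | $c/(\kappa\ell)$ | $\sqrt S\,\kappa\ell$ | I |
| (b) | $c/\max\{\kappa,D\}$ | $c/D$ | $D\sqrt S$ | I |
| (c) | $c/(\kappa\ell)$ | $c/\sqrt{n\kappa\ell}$ | $n$ | II |

*Table 2: Here $c=10^{-7}$, $\ell=\log(S\kappa)$ and $D=\max\{\sqrt\kappa,\sqrt S/\ell\}$. Constants are not optimized.*

**Challenge.** In SPIDER, an error made while crossing a steep region stays in the estimator until the next large batch. Clipping keeps that error small by slowing down. Without clipping we must tolerate the error and then remove it. Algorithm 1 re-estimates a stretch of $2^j$ steps with at least $2^j$ samples, and uses that estimate for only $2^j$ iterations. The cumulative error caused by steepness then grows with the number of levels $J$ rather than with the period $2^J$.

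### 3.2 Stochastic setting

**Theorem 1 (Stochastic setting).** Let Assumptions 1 and 2 hold. With choice (a), Algorithm 1 returns $\tilde{\mathbf x}$ with $\|\nabla F(\tilde{\mathbf x})\|\le10^4\epsilon$ with probability at least $4/5$, at cost
$$\mathcal O\Big(\frac{\sigma^2}{\epsilon^2}+N\Big(\frac\sigma\epsilon+\kappa\log^2\kappa\Big)\Big).$$
Suppose in addition that $\epsilon\le L_0/(L_1\kappa^{1/4}\log^2\kappa)$. Use choice (b) if $S\le\kappa^4$ and choice (a) otherwise. Then the same guarantee holds at cost
$$\mathcal O\Big(\frac{\sigma^2}{\epsilon^2}+N\Big(\frac\sigma\epsilon+\sqrt\kappa\log\kappa\Big)\Big).$$

*Proof.* See Appendix A.

Running the method with $\epsilon/10^4$ gives an $\epsilon$–stationary point at the same order of cost. The leading term $\Delta L_0\sigma/\epsilon^3$ contains neither $L_1$ nor a logarithm.

### 3.3 Finite-sum setting

**Theorem 2 (Finite-sum setting).** Let Assumption 1 hold. Use choice (c) if $n\le\kappa$ and choice (a) otherwise. Then $\|\nabla F(\tilde{\mathbf x})\|\le10^4\epsilon$ with probability at least $4/5$, and the expected cost is
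$$\mathcal O\Big(n+N\sqrt n+N\min\{\sqrt{n\kappa},\kappa\}\log^2\kappa\Big).$$

*Proof.* See Appendix B.

**Proof sketch.** We track the energy $F(\mathbf x_k)-F^*+\|\mathbf m_k\|^2/(2L_0)$. Because $\mathbf y_k$ is random, the change in $F$ caused by momentum cancels in expectation against a change in the second term. The remainder is dissipation plus estimator error. As long as the energy is $\mathcal O(\Delta)$, the dyadic structure bounds the cumulative error by $\mathcal O(\Delta)$ plus a small fraction of the cumulative dissipation. Finally, we test the momentum recursion against the clipped gradient to turn bounded dissipation into stationarity. Clipping thus appears only in the analysis.

**Lower bounds.** The terms involving $\kappa$ are necessary.

**Theorem 3 (Lower bound).** There are absolute constants $c_0,\kappa_0>0$ such that the following holds for all $n\ge1$, $\kappa\ge\kappa_0$ and $\epsilon\le L_0/L_1$. There is a distribution over finite sums in dimension $\mathcal O(N)$, each satisfying Assumption 1 with initial gap at most $\Delta$, on which every non-adaptive method of expected cost at most
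$$c_0\,N\min\Big\{\frac{\sqrt{n\kappa}}{\log\kappa},\ \frac{\kappa}{\log^2\kappa}\Big\}$$
satisfies $\min_t\|\nabla F(\mathbf x_t)\|>\epsilon$ with probability at least $9/10$.

*Proof.* See Appendix C.

Already for $L_1=0$, linear-span methods need $\Omega(n+N\sqrt n)$ component gradients (Fang et al., 2018; Li et al., 2021). Together with Theorems 2 and 3, this proves the non-adaptive column of Table 1. The upper bound in the clipping column is Theorem 4 of Reisizadeh et al. (2023).

In the stochastic setting, $\Omega(\sigma^2/\epsilon^2+N\sigma/\epsilon)$ queries are needed when $L_1=0$ (Arjevani et al., 2023). Theorem 3 with $n=1$ gives noise-free instances, which add the bound $\Omega(N\sqrt\kappa/\log\kappa)$ for every $\sigma$. The second bound of Theorem 1 is therefore tight up to $\log^2\kappa$.

The usual correspondence between $n$ and $\sigma^2/\epsilon^2$ fails here. Up to logarithms, and for small $\epsilon$, clipping stops helping at $\sigma^2/\epsilon^2=\kappa$ in the stochastic setting, but only at $n=\kappa^2$ for finite sums.

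## 4 Conclusion

Optimal variance reduction under $(L_0,L_1)$–smoothness needs no clipping once the dataset or the noise is large enough relative to $\kappa$. Below that threshold, no preset schedule, momentum or estimator with non-negative net weights can replace it. We have not settled the logarithmic factors, methods with negative net weights, or the exact stochastic complexity for $\epsilon$ above the second threshold of Theorem 1.

# Appendices

Replace $f(\mathbf x;\xi)$ by $(L_1^2/L_0)f(\mathbf x/L_1;\xi)$. This multiplies $\epsilon$ and $\sigma$ by $L_1/L_0$. It preserves $N$, $\kappa$, Definition 1 and the runs of Algorithm 1. From now on we therefore assume
$$L_0=L_1=1,\qquad\Delta=\kappa,\qquad\epsilon\le1,\qquad N=\kappa/\epsilon^2.$$

## A Proof of Theorem 1

Both upper bounds follow from one proposition. Put $H=1000\kappa$. Let $(\lambda,\omega,\nu)=(\gamma,1,1)$ under Rule I and $(\lambda,\omega,\nu)=(\alpha,n,0)$ under Rule II. Define
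$$\Lambda=\min\Big\{12H\frac\gamma\alpha,\ \ 12H\Big(1+\frac{q\gamma^2}\alpha\Big),\ \ 7\sigma\sqrt{\frac\gamma\alpha}\Big\},$$
omitting the last entry for finite sums.

**Proposition 1.** Suppose that
$$\alpha\le\gamma,\qquad\alpha H\le\frac1{100},\qquad\gamma^2\omega\le\frac\alpha{48},\tag{3}$$
$$\rho:=\lambda\Big(\frac{15\gamma q^2}S+J\Lambda\Big)\le\frac1{64}.\tag{4}$$
Then $\|\nabla F(\tilde{\mathbf x})\|\le10^4\epsilon$ with probability at least $4/5$. The expected cost is $\mathcal O\big(S+(N/\gamma)(1+J+S/q)\big)$.

Condition (3) implies $\alpha\le\lambda\le\gamma\le1/8$. For the analysis, define $\mathbf v_K$ by steps 1 and 2 as well. Write
$$\mathbf g_k=\nabla F(\mathbf x_k),\qquad\mathbf e_k=\mathbf v_k-\mathbf g_k,\qquad\mathbf d_k=\mathbf x_{k+1}-\mathbf x_k,$$
$$\Phi_k=F(\mathbf x_k)-F^*+\tfrac12\|\mathbf m_k\|^2,\qquad a_k=\alpha\|\mathbf g_k\|^2+\gamma\|\mathbf m_k\|^2,\qquad w_k=a_k+\lambda\|\mathbf e_k\|^2.$$
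Let $\mathbb E_k$ condition on the history up to and including $\mathbf v_k$. This history determines $\mathbf x_{k+1}$. Define
$$Z_k=\Phi_k+\sum_{i<k}a_i+\lambda\sum_{i\le k}\|\mathbf e_i\|^2,$$
and let $\tau$ be the first $k\le K$ with $Z_k>H$, or $K$ if there is none. Set
$$A=\mathbb E\sum_{k<\tau}a_k,\qquad B=\lambda\,\mathbb E\sum_{k\le\tau}\|\mathbf e_k\|^2.$$
The following lemmas assume (3) and are proved in Appendix D.

**Lemma 1 (Before stopping).** Almost surely $\sum_{k<\tau}w_k\le2H$. For $k<\tau$,
$$\|\mathbf d_k\|\le\tfrac14,\qquad\|\mathbf d_k\|^2\le\min\{3\gamma w_k,\ 3\alpha w_k+6\gamma^2H\}.$$

**Lemma 2 (Descent).** For $k<\tau$, $\ \mathbb E_k\Phi_{k+1}\le\Phi_k-\frac14a_k+4\lambda\|\mathbf e_k\|^2$.

**Lemma 3 (Estimator error).** $B$ is finite, and $B\le2\kappa+\rho(A+B)$.

**Lemma 4 (Stationarity).**
$$\frac78\,\gamma\,\mathbb E\sum_{k=1}^\tau\|\mathbf g_k\|\le\mathbb E\|\mathbf m_\tau\|+3\gamma K\epsilon+\frac{9(A+B)}\epsilon.$$

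*Proof of Proposition 1.* Summing Lemma 2 gives $\mathbb E\Phi_\tau+A/4\le\kappa+4B$. Lemma 3 and (4) give $63B\le128\kappa+A$, so $4B\le9\kappa+A/8$. Hence
$$\mathbb E\Phi_\tau+A/8\le10\kappa,\qquad B\le4\kappa,\qquad \mathbb EZ_\tau=\mathbb E\Phi_\tau+A+B\le84\kappa.$$
Since $\tau<K$ implies $Z_\tau>H$, Markov's inequality gives $\mathbb P(\tau<K)\le1/10$.

Next, $\mathbb E\|\mathbf m_\tau\|\le\sqrt{20\kappa}\le4\kappa/\epsilon$ and $\kappa/\epsilon\le\gamma K\epsilon$. Lemma 4 therefore yields
$$\mathbb E\sum_{k=1}^\tau\|\mathbf g_k\|\le\tfrac87(4+3+756)K\epsilon\le1000K\epsilon.$$
So, with probability at most $1/10$, the output index is at most $\tau$ and the output's gradient norm exceeds $10^4\epsilon$. A union bound proves the guarantee.

There are at most $1+K/q$ large batches, and at most $K/2^j$ batches at level $j$. Since $b_j\le2^j+S2^{-3(J-j)/2}$, we have $\sum_jb_j/2^j\le J+3S/q$. Step 4 costs at most two gradients in expectation. Adding these costs completes the proof. ∎

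*Proof of Theorem 1.* **Choice (a).** Condition (3) is immediate. We have $\lambda=\gamma=\alpha$, $J\le2\ell$ and $\Lambda\le12H$, so
$$\rho\le15c^2+24000c\le1/64.$$
By Proposition 1, the cost is $\mathcal O(S+N(\sqrt S+\kappa\ell^2))$. If $S\le\kappa^4$, then $\ell\le5\log\kappa$. If $S>\kappa^4$, then $\kappa\ell^2=\mathcal O(\sqrt S)$, and the cost is $\mathcal O(S+N\sqrt S)$. In either case, the cost is
$$\mathcal O\big(S+N(\sqrt S+\kappa\log^2\kappa)\big).\tag{5}$$
This proves the first claim, and also the second when $S>\kappa^4$.

**Choice (b).** Now $S\le\kappa^4$ and $\epsilon\le\kappa^{-1/4}/\log^2\kappa$. Since $D\ge\sqrt\kappa$, we have $\gamma^2\le c\alpha$ and $1\le\gamma/\alpha\le\sqrt\kappa$. Together with $\alpha\le c/\kappa$, this gives (3). Also $J\le\ell\le5\log\kappa$ and $\sigma\le\epsilon\sqrt S\le\epsilon D\ell$. The last entry of $\Lambda$ gives
$$\rho\le15c^2+7c\,\epsilon\,\ell^2\kappa^{1/4}\le15c^2+175c\le1/64.$$
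The cost is $\mathcal O(S+N(D\ell+\sqrt S))=\mathcal O(S+N(\sqrt S+\sqrt\kappa\log\kappa))$. ∎

## B Proof of Theorem 2

The analysis of choice (a) used only the first entry of $\Lambda$. Thus (5) holds with $S=n$, which settles the case $n>\kappa$.

Let $n\le\kappa$ and use choice (c). Then $\alpha\le\gamma$ and $\gamma^2n=c\alpha$, so (3) holds. Since $q\le n$, we have $J\le\ell$, and the second entry of $\Lambda$ is at most $24H$. With $\lambda=\alpha$,
$$\rho\le15\alpha\gamma n+24\alpha\ell H\le15c^2+24000c\le1/64.$$
As $S/q\le2$ and $\ell\le2\log\kappa$, the expected cost is $\mathcal O(n+N\sqrt{n\kappa}\log^{3/2}\kappa)$. ∎

## C Proof of Theorem 3

The instance has three parts. A *chain* forces a successful method to use large weights. Those weights make the method accelerate down a concave quadratic. Narrow *walls* keep that quadratic bounded below, but along the method's path only a few components show them. We take $\kappa_0$ sufficiently large throughout.

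### C.1 The chain

Let $\operatorname{prog}_a(\boldsymbol\theta)=\max\{i:|\theta_i|>a\}$, with $\max\emptyset=0$. We use the function of Carmon et al. (2020), in the form stated by Arjevani et al. (2023, Lemma 2). For every $M\ge1$ there is $F_M:\mathbb R^M\to\mathbb R$ such that:

- $F_M(0)-\inf F_M\le12M$;
- $\nabla F_M$ is $152$–Lipschitz and $\|\nabla F_M\|_\infty\le23$;
- $\operatorname{prog}_0(\nabla F_M(\boldsymbol\theta))\le\operatorname{prog}_{1/2}(\boldsymbol\theta)+1$;
- $\|\nabla F_M(\boldsymbol\theta)\|>1$ whenever $\operatorname{prog}_1(\boldsymbol\theta)<M$.

Take $M=\lfloor N/15000\rfloor\ge N/30000$, and define
$$C(\boldsymbol\theta)=608\epsilon^2F_M\big(\boldsymbol\theta/(608\epsilon)\big),\qquad \operatorname{prog}=\operatorname{prog}_{304\epsilon}.$$
Then $C(0)-\inf C\le\kappa/2$, the gradient $\nabla C$ is $\frac14$–Lipschitz, and $\|\nabla C\|_\infty\le23\epsilon$. Moreover, $\partial_iC(\boldsymbol\theta)=0$ unless $\operatorname{prog}(\boldsymbol\theta)\ge i-1$, and $\|\nabla C(\boldsymbol\theta)\|>\epsilon$ whenever $\operatorname{prog}(\boldsymbol\theta)<M$.

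**Lemma 5 (Progress forces growth).** Given weights $h_{t,s}\ge0$, define
$$\boldsymbol\theta_t=-\sum_{s<t}h_{t,s}\nabla C(\boldsymbol\theta_s),\qquad\pi_t=1+\frac14\sum_{s<t}h_{t,s}\pi_s.$$
Then $\pi_t\ge2^{\operatorname{prog}(\boldsymbol\theta_t)}$ for all $t$.

*Proof.* We use induction on $t$, noting that $\pi_t\ge1$ always. If $i=\operatorname{prog}(\boldsymbol\theta_t)\ge1$, then
$$304\epsilon<|(\boldsymbol\theta_t)_i|\le23\epsilon\sum_{s<t:\ \operatorname{prog}(\boldsymbol\theta_s)\ge i-1}h_{t,s}.$$
The sum exceeds $13$, so $\pi_t\ge\frac{13}4\,2^{i-1}\ge2^i$. ∎

### C.2 The walls

Let $W=\sqrt\kappa$, and let $\mu\le1/4$ satisfy $\mu W\ge60\ln W$. For $j\ge0$, put
$$W_j=2^jW,\qquad r_j=\frac{3\ln W_j}\mu\le\frac{W_j}{20},\qquad I_j=[W_j-r_j,\ W_j+r_j].$$
We call the intervals $I_j$ *walls*. Let $\varphi(t)=\operatorname{sign}(t)(e^{|t|}-1)$, so that $\varphi'=1+|\varphi|$. Define $V(z)=0$ for $z\le0$, and for $z>0$ let
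$$V'(z)=\begin{cases}\max\big\{-z/4,\ \varphi\big(\ln(\mu W_j^2)-\mu|z-W_j|\big)\big\},&z\in I_j,\\ -z/4,&z\text{ in no wall}.\end{cases}$$
Let $R(z)=V(z)+\max\{z,0\}^2/8$. Then $R'$ vanishes outside the walls.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[5/4,7/4]$ and equals one near $3/2$. Set
$$F(\boldsymbol\theta,y,z)=C(\boldsymbol\theta)+V(y)+V(z),\qquad Q(y,z)=\big(R(y)+R(z)\big)\chi(y/z),$$
with $Q=0$ for $z\le0$.

**Lemma 6.** The gradients of $F$ and $Q$ are locally Lipschitz, and:

1. $V\ge-\kappa/4$.
2. $\|\nabla F\|\ge z/4$ on the cone $\{z>0,\ 5/4\le y/z\le7/4\}$.
3. For an absolute constant $C_Q\ge1$, almost everywhere,
$$\|\nabla^2F\|\le\tfrac14(1+\|\nabla F\|),\qquad\|\nabla^2Q\|\le C_Q\,\mu\,(1+\|\nabla F\|).$$

The proof is in Appendix D.5. Part 2 is the reason for using two coordinates. While one coordinate crosses a wall, the other keeps $\|\nabla F\|$ large, and Assumption 1 then allows the components to differ greatly.

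### C.3 The finite sum

Define
$$p_0=\frac{(120\,C_Q\ln\kappa)^2}\kappa\le1,\qquad p=\frac{\lceil np_0\rceil}n,\qquad\mu=\frac{\sqrt p}{4C_Q}.$$
This $\mu$ satisfies both requirements of Appendix C.2. Draw a uniformly random set $\mathcal A\subseteq\{1,\dots,n\}$ of size $pn$, and let
$$f_i=F+\Big(\frac{\mathbf 1\{i\in\mathcal A\}}p-1\Big)Q.$$
This adapts the rare-sample device of Arjevani et al. (2023). The coefficients of $Q$ have mean zero and mean square at most $1/p$. In particular, the $f_i$ average to $F$.

Independently, draw $U$ uniformly from $[0,M]$. Put $\zeta=2^{-U}W/2$ and start at $\mathbf x_0=(0,\frac32\zeta,\zeta)$. A translation of the instance would make the starting point deterministic.

**Initial gap.** Both $\zeta$ and $\frac32\zeta$ lie before the first wall, where $V\le0$. By Lemma 6, the gap is at most $\kappa/2+2\cdot\kappa/4=\kappa$.

**Assumption 1.** The bounds in part 3 of Lemma 6 are continuous, so they bound the local Lipschitz constants of the gradients at every point. Let $\|\mathbf x-\mathbf x'\|\le1$. By Grönwall's inequality, $1+\|\nabla F\|\le e^{1/4}(1+\|\nabla F(\mathbf x)\|)$ on the segment between the two points. Therefore
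$$\Big(\frac1n\sum_i\|\nabla f_i(\mathbf x)-\nabla f_i(\mathbf x')\|^2\Big)^{1/2}\le\Big(\frac14+\frac{C_Q\mu}{\sqrt p}\Big)e^{1/4}\big(1+\|\nabla F(\mathbf x)\|\big)\|\mathbf x-\mathbf x'\|.$$
The prefactor equals $e^{1/4}/2<1$.

### C.4 The method misses the walls

Condition on the plan. It determines the sequences $\boldsymbol\theta_t$ and $\pi_t$ of Lemma 5. Define the reference points
$$\mathbf x_t^\circ=\big(\boldsymbol\theta_t,\ \tfrac32\zeta\pi_t,\ \zeta\pi_t\big).$$

**No reference point is $\epsilon$–stationary.** If $\operatorname{prog}(\boldsymbol\theta_t)<M$, then $\|\nabla C(\boldsymbol\theta_t)\|>\epsilon$. Otherwise Lemma 5 gives $\zeta\pi_t\ge W/2$, and Lemma 6 gives $\|\nabla F(\mathbf x_t^\circ)\|\ge W/8>\epsilon$.

**The method follows the reference points.** Call a query $(s,i)$, with $i\in\mathcal B_s$, *revealing* if $i\in\mathcal A$ and one of $\zeta\pi_s$ and $\frac32\zeta\pi_s$ lies in a wall. Near the ray $y=\frac32z>0$ we have $Q=R(y)+R(z)$. Hence every non-revealing query satisfies
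$$\nabla f_i(\mathbf x_s^\circ)=\big(\nabla C(\boldsymbol\theta_s),\ -\tfrac38\zeta\pi_s,\ -\tfrac14\zeta\pi_s\big).$$
For $i\notin\mathcal A$ this holds because $f_i=F-Q$. For $i\in\mathcal A$ it holds because both coordinates are outside the walls. The right side does not depend on $i$. So if no query is revealing, (2) and induction give $\mathbf x_t=\mathbf x_t^\circ$ for all $t$.

**Revealing queries are rare.** The variable $\log\zeta$ is uniform on an interval of length $M$. For any fixed $a>0$,
$$\mathbb P\Big(a\zeta\in\bigcup_jI_j\Big)\le\frac1M\sum_j\log\frac{W_j+r_j}{W_j-r_j}\le\frac4M\sum_j\frac{r_j}{W_j}\le\frac{24\ln\kappa}{M\mu\sqrt\kappa}.$$
The set $\mathcal A$ is independent of $\zeta$. Each query is thus revealing with probability at most
$$2p\cdot\frac{24\ln\kappa}{M\mu\sqrt\kappa}=\frac{192\,C_Q\sqrt p\,\ln\kappa}{M\sqrt\kappa}.$$
Take a union bound and average over the plan. If the expected cost is at most $M\sqrt\kappa/(1920\,C_Q\sqrt p\ln\kappa)$, then with probability at least $9/10$ no query is revealing. Finally, $p\le p_0+1/n$ gives
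$$\frac1{\sqrt p}\ge\frac12\min\Big\{\sqrt n,\ \frac{\sqrt\kappa}{120\,C_Q\ln\kappa}\Big\},$$
which proves the theorem. ∎

## D Proof of Deferred Lemmas

### D.1 Proof of Lemma 1

Let $G=\|\nabla F(\mathbf x)\|$. A step of length $G/(1+G)$ against the gradient lowers $F$ by at least $G^2/(2(1+G))$. Hence
$$G-1\le\frac{G^2}{1+G}\le2\big(F(\mathbf x)-F^*\big).$$
For $k<\tau$ we have $Z_k\le H$. It follows that $\|\mathbf g_k\|\le3H$, $\|\mathbf m_k\|^2\le2H$ and $\alpha\|\mathbf e_k\|^2\le H$. By (3),
$$\|\mathbf d_k\|\le3\alpha H+\sqrt{\alpha H}+\gamma\sqrt{2H}\le\tfrac14.$$
Both bounds on $\|\mathbf d_k\|^2$ follow from $\alpha\le\lambda\le\gamma$ and
$$\|\mathbf d_k\|^2\le3\big(\alpha^2\|\mathbf g_k\|^2+\alpha^2\|\mathbf e_k\|^2+\gamma^2\|\mathbf m_k\|^2\big).$$
If $\tau\ge1$, then $\sum_{k<\tau}w_k\le Z_{\tau-1}+a_{\tau-1}\le H+9\alpha H^2+2\gamma H\le2H$. ∎

### D.2 Proof of Lemma 2

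We drop the index $k$. Put $G=\|\mathbf g\|$, $E=\|\mathbf e\|$, $P=\gamma\|\mathbf m\|$ and $r=(1+G)\|\mathbf d\|$. Since $\|\mathbf d\|\le1/4$ and $\alpha\le1/4$,
$$r\le\|\mathbf d\|+G/4\le G/2+E/4+P.$$
Let $\bar{\mathbf g}=\int_0^1\nabla F(\mathbf x+s\mathbf d)\,ds$. Then $\|\bar{\mathbf g}-\mathbf g\|\le r/2$, and
$$F(\mathbf x_{k+1})-F(\mathbf x_k)=-\alpha\langle\bar{\mathbf g},\mathbf v\rangle-\gamma\langle\bar{\mathbf g},\mathbf m\rangle.\tag{6}$$
By Young's inequality,
$$\begin{aligned}-\langle\bar{\mathbf g},\mathbf v\rangle&\le-G^2+GE+\tfrac r2(G+E)\\&\le-\tfrac34G^2+\tfrac{11}8GE+\tfrac18E^2+\tfrac12P(G+E)\\&\le-\tfrac38G^2+3E^2+P^2.\end{aligned}$$
Under either rule, Assumption 1 gives
$$\mathbb E_k\mathbf u=\bar{\mathbf g}+\nu\mathbf e,\qquad\mathbb E_k\|\mathbf u\|^2\le\omega(G+E+r)^2\le6\omega(G^2+E^2+P^2).$$
Expand $\mathbf m_{k+1}=\mathbf m+\gamma(\mathbf u-\mathbf m)$ and use $\gamma^2\omega\le\alpha/48$. This yields
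$$\tfrac12\mathbb E_k\|\mathbf m_{k+1}\|^2-\tfrac12\|\mathbf m\|^2\le\gamma\langle\mathbf m,\bar{\mathbf g}+\nu\mathbf e\rangle-(\gamma-\gamma^2)\|\mathbf m\|^2+\tfrac\alpha8(G^2+E^2+P^2).\tag{7}$$
The terms $\gamma\langle\bar{\mathbf g},\mathbf m\rangle$ cancel when we add (6) and (7). Using $\nu\langle\mathbf m,\mathbf e\rangle\le\frac12\|\mathbf m\|^2+\frac\nu2E^2$, we obtain
$$\mathbb E_k\Phi_{k+1}-\Phi_k\le-\tfrac\alpha4G^2-\Big(\tfrac\gamma2-\gamma^2-\tfrac98\alpha\gamma^2\Big)\|\mathbf m\|^2+\Big(\tfrac{25}8\alpha+\tfrac{\nu\gamma}2\Big)E^2.$$
The first bracket is at least $\gamma/4$, and the second is at most $4\lambda$. ∎

### D.3 Proof of Lemma 3

Say that $k$ has *level* $j<J$ if it is an odd multiple of $2^j$. For such $k$, let $\boldsymbol\delta_k=\mathbf e_k-\mathbf e_{k-2^j}$. If $q$ divides $k$, let $\boldsymbol\delta_k=\mathbf e_k$. Given the history before batch $k$ is drawn, $\boldsymbol\delta_k$ has mean zero and the event $\{k\le\tau\}$ is determined.

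Unrolling the recursion gives $\mathbf e_l=\sum_{k\in\mathcal P(l)}\boldsymbol\delta_k$. The set $\mathcal P(l)$ contains exactly one multiple of $q$. An index $k$ of level $j$ lies in $\mathcal P(l)$ exactly when $k\le l<k+2^j$. By orthogonality of martingale differences,
$$\mathbb E\big[\mathbf 1_{l\le\tau}\|\mathbf e_l\|^2\big]\le\mathbb E\Big\|\sum_{k\in\mathcal P(l)}\mathbf 1_{k\le\tau}\boldsymbol\delta_k\Big\|^2=\sum_{k\in\mathcal P(l)}\mathbb E\big[\mathbf 1_{k\le\tau}\|\boldsymbol\delta_k\|^2\big].\tag{8}$$
The multiple of $q$ contributes at most $\sigma^2/S\le\epsilon^2$, and it contributes zero for finite sums.

Now let $k\le\tau$ have level $j$. With sums over $k-2^j\le i<k$, put
$$X=\sum_i\|\mathbf d_i\|,\qquad Y=\sum_i\|\mathbf g_i\|\,\|\mathbf d_i\|,\qquad\bar w_k=\sum_iw_i\le2H.$$
The conditional second moment of $\boldsymbol\delta_k$ is $s_k^2/b_j$, where $s_k^2$ is the variance of $\nabla f(\mathbf x_k;\xi)-\nabla f(\mathbf x_{k-2^j};\xi)$. Apply Assumption 1 to each step and use Minkowski's inequality to get $s_k\le X+Y$. Under Assumption 2 we also have $s_k\le2\sigma$. Thus
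$$s_k^2\le2X^2+2\min\{Y,2\sigma\}^2,$$
where we read $\sigma=\infty$ for finite sums. Cauchy–Schwarz and Lemma 1 give
$$X^2\le3\cdot2^j\gamma\,\bar w_k,\qquad Y^2\le\frac{\bar w_k}\alpha\min\big\{3\gamma\bar w_k,\ 6\alpha H+6q\gamma^2H\big\}.$$
Using $\bar w_k\le2H$ and $\min\{Y,2\sigma\}^2\le\min\{Y^2,2\sigma Y\}$, we conclude that
$$s_k^2\le(6\cdot2^j\gamma+\Lambda)\,\bar w_k.$$

For a fixed level, the intervals $[k-2^j,k)$ with $k\le\tau$ are disjoint subsets of $[0,\tau)$. Summing (8) over $0\le l\le K$ therefore gives
$$B\le\lambda(K+1)\epsilon^2+\lambda\sum_{j<J}\frac{2^j}{b_j}\big(6\cdot2^j\gamma+\Lambda\big)\ \mathbb E\sum_{i<\tau}w_i.$$
The first term is at most $\kappa+2\gamma\le2\kappa$. The choice of $b_j$ ensures that
$$\sum_{j<J}\frac{2^j}{b_j}\le J,\qquad\sum_{j<J}\frac{4^j}{b_j}\le\frac{q^{3/2}}S\sum_{j<J}2^{j/2}\le\frac{2.5\,q^2}S.$$
Finally, $\mathbb E\sum_{i<\tau}w_i\le\min\{2H,\ A+B\}$, which proves both claims. ∎

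### D.4 Proof of Lemma 4

Let $\hat{\mathbf g}_k=\mathbf g_k/\max\{\epsilon,\|\mathbf g_k\|\}$. Then $\|\hat{\mathbf g}_k\|\le1$ and $\langle\hat{\mathbf g}_k,\mathbf g_k\rangle\ge\|\mathbf g_k\|-\epsilon$. Fix $k<\tau$. Since $\epsilon\le1$,
$$\|\hat{\mathbf g}_{k+1}-\hat{\mathbf g}_k\|\le\frac{2\|\mathbf g_{k+1}-\mathbf g_k\|}{\max\{\epsilon,\|\mathbf g_k\|\}}\le\frac{4\|\mathbf d_k\|}\epsilon.$$
Let $\bar{\mathbf g}_k$ be as in Appendix D.2. Smoothness at $\mathbf x_{k+1}$ gives
$$\|\bar{\mathbf g}_k-\mathbf g_{k+1}\|\le\tfrac12\|\mathbf d_k\|+\tfrac18\|\mathbf g_{k+1}\|.$$
For $\Psi_k=\langle\hat{\mathbf g}_k,\mathbf m_k\rangle$, the momentum recursion gives
$$\mathbb E_k\Psi_{k+1}-\Psi_k=\langle\hat{\mathbf g}_{k+1}-\hat{\mathbf g}_k,\mathbf m_k\rangle+\gamma\langle\hat{\mathbf g}_{k+1},\ \bar{\mathbf g}_k+\nu\mathbf e_k-\mathbf m_k\rangle.$$
Combining these relations,
$$\tfrac78\gamma\|\mathbf g_{k+1}\|\le\mathbb E_k\Psi_{k+1}-\Psi_k+\frac{4\|\mathbf d_k\|\|\mathbf m_k\|}\epsilon+\gamma\Big(\epsilon+\tfrac12\|\mathbf d_k\|+\nu\|\mathbf e_k\|+\|\mathbf m_k\|\Big).$$
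By Lemma 1, $\|\mathbf d_k\|\|\mathbf m_k\|\le\sqrt3\,w_k$. Each $t\in\{\frac12\|\mathbf d_k\|,\ \nu\|\mathbf e_k\|,\ \|\mathbf m_k\|\}$ satisfies $\gamma t^2\le w_k$, and hence $\gamma t\le\gamma\epsilon/2+w_k/(2\epsilon)$. Therefore
$$\tfrac78\gamma\|\mathbf g_{k+1}\|\le\mathbb E_k\Psi_{k+1}-\Psi_k+3\gamma\epsilon+9w_k/\epsilon.$$
Sum over $k<\tau$ and take expectations, using $\Psi_0=0$ and $\Psi_\tau\le\|\mathbf m_\tau\|$. ∎

### D.5 Proof of Lemma 6

At the endpoints of $I_j$, the $\varphi$ term is at most $\varphi(-\ln W_j)=1-W_j<-z/4$. So $V'$ is continuous and locally Lipschitz. At almost every $z>0$, either $V''=-1/4$ or $|V''|=\mu(1+|V'|)$. Since $\nabla^2F$ is block diagonal, this proves its bound in part 3. It also gives
$$|R''|\le\tfrac14+\mu(1+|V'|).\tag{9}$$

**Part 1.** Put $\psi=\ln(\mu W_j^2)$, and note that $e^\psi\ge6$. The positive part of $V'$ satisfies
$$\int_{I_j}(V')_+=\frac2\mu\big(e^\psi-1-\psi\big)\in[W_j^2,\ 2W_j^2].\tag{10}$$
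For $z>0$ we have $V'\ge-z/4+(V')_+$. If $0<z\le1.05W$, then $V(z)\ge-z^2/8\ge-\kappa/4$. For larger $z$, choose $j$ with $1.05W_j\le z<2.1W_j$. Then $V(z)\ge-z^2/8+W_j^2\ge0$.

**Part 2.** Suppose that $(y,z)$ lies in the cone and $z\in I_j$. Then $1.18W_j\le y\le1.84W_j$, so $y$ lies strictly between $I_j$ and $I_{j+1}$. Thus at least one of $y$ and $z$ is outside the walls, and $\|\nabla F\|\ge\min\{y,z\}/4=z/4$.

**Part 3.** By (10), for $z>0$,
$$0\le R(z)\le\frac{z^2}8+\sum_{j:\ 0.95W_j\le z}2W_j^2\le4z^2.$$
Also $R=0$ on $(-\infty,0.95W]$. So $Q$ is supported in the part of the cone where $z\ge W/2$, and its gradient is locally Lipschitz.

On that support, write $\Gamma=\|\nabla F\|\ge z/4$. There,
$$R(y)+R(z)\le17z^2,\qquad|R'(y)|,\ |R'(z)|\le3\Gamma.$$
The first and second derivatives of $\chi(y/z)$ are $\mathcal O(1/z)$ and $\mathcal O(1/z^2)$. The product rule and (9) give
$$\|\nabla^2Q\|\le\mu(1+\Gamma)+\mathcal O(1+\Gamma/z).$$
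Finally, $1\le4\Gamma/z$ and $\Gamma/z\le2\Gamma/W\le\mu\Gamma$. Hence $\|\nabla^2Q\|\le C_Q\,\mu(1+\Gamma)$, where $C_Q$ depends only on $\chi$. ∎
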